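# Recovering Causal Effects from Selection Bias when Mechanisms Repeat over Time

Claude

*Autonomous unpublished manuscript*

## Abstract

When entry into a study depends on the outcome, the nonparametric theory of selection bias says that the causal effect is lost unless unbiased data are available. This theory gives every variable its own mechanism, whereas longitudinal studies often record the same mechanisms several times. In this paper, we study recoverability when the mechanisms are constant over time. We allow any finite lag, hidden confounding within waves, and an arbitrary positive selection probability. We prove that the population's transition law is recoverable from the biased sample alone if and only if no variable is a direct cause of selection at every wave. Selection may therefore depend on all but one measurement of each variable, and the excepted measurements may lie in different waves. When the condition fails, a path criterion determines which effects survive; it is complete for a class of diagrams that includes all unconfounded ones. No rational formula performs the recovery in general, but a convex program does, with polynomial sample complexity. We also give exact answers when the causes of selection are unknown, when a hidden confounder lasts through the whole study, and when mechanisms are shared across a triangle-free diagram such as a pedigree.

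## Introduction

Many studies decide whom to include after the process of interest has run its course. A hospital recruits patients according to their present condition and then retrieves their records. A biobank links its volunteers to years of earlier measurements. In both cases the data are histories from an unrepresentative group, and the question is what an intervention would do in the whole population.

The graphical theory of this problem represents inclusion by a node $S$ and asks whether the effect $P_{\mathbf x}(\mathbf y)$ is determined by $P(\mathbf v\mid S{=}1)$ (Bareinboim, Tian, and Pearl 2014; Bareinboim and Tian 2015). Correa, Tian, and Bareinboim (2019, Thm. 1) gave a necessary condition that fails whenever the outcome is an ancestor of $S$. They then developed an algorithm that draws on unbiased external data. Other work exploits restrictions on cardinalities or distributions (Evans and Didelez 2015; Qiu et al. 2026), targets the selected subpopulation (Abouei, Mokhtarian, and Kiyavash 2024), or starts from ancestral graphs (Chen and Mooij 2026). For sequential data, Zheng et al. (2024) identify the graphical structure of selection.

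We ask whether repetition of the mechanisms can replace external data. It is not clear that it should, since selection at the last wave can distort every earlier transition. No transition seen in the sample need be the true one. On a branching tree, in fact, repetition fails even when only the leaves affect selection (Cor. 3).

Some ingredients of our answer are classical. Geneticists condition on the data relevant to ascertainment (Ewens and Shute 1986). A positive finite Markov chain is determined, through a Perron eigenvector, by the law of a state given its two neighbors (Georgii 1988, Ch. 3); see also Fitzsimmons (1998) and Ross (2015). Together these ideas handle the case in which an entire interior wave has no edge into $S$. Our contributions are as follows.

- We prove that the transition law is recoverable exactly when no variable is a parent of $S$ at every wave (Thm. 1). No wave has to be free of selection. We refine this into a criterion for individual effects (Thm. 2).
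- We recover the mechanisms by a convex program. Its error bound is linear in the number of variables and needs no assumption on mixing times (Thm. 3).
- We show that the parents of $S$ need not be known, provided that fewer than half of the waves of each variable are among them. One half is the exact threshold (Thm. 4).
- We give a complete criterion under arbitrary unit-level confounding (Thm. 5), and a complete algorithm for arbitrary patterns of sharing in triangle-free diagrams (Thm. 6).

The longer proofs appear in the appendices.

## Homogeneous Models, Causal Effects, and Recoverability

We work with structural causal models (Pearl 2000) whose observed variables have finite domains of unspecified size. A *template* has variables $V_1,\dots,V_n$, bidirected edges, and directed edges that each carry a lag $\ell\in\{0,\dots,p\}$. The directed edges of lag 0 form no cycle.

The template unrolls into a diagram $\mathcal G$ on the copies $V_{i,t}$, $1-p\le t\le T$. The copies with index $t$ form *wave* $t$, written $\mathbf V_t$, and the waves $t\le0$ form the *baseline* $\mathbf B$. For each $t\ge1$, an edge $V_j\to V_i$ of lag $\ell$ gives $V_{j,t-\ell}\to V_{i,t}$, and an edge $V_j\leftrightarrow V_i$ gives $V_{j,t}\leftrightarrow V_{i,t}$. The node $S$ has no children, and its parents form an arbitrary set $\mathbf A$ of copies.

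**Definition 1 (Homogeneous Model).** *A model compatible with $\mathcal G$ is homogeneous if waves $1,\dots,T$ use the same structural functions and have independent, identically distributed exogenous vectors. The baseline has an arbitrary distribution and is independent of these vectors. We require $P(\mathbf v)>0$ and $P(S{=}1\mid\mathbf v)=w(\mathbf a)>0$, where the function $w$ is unknown and otherwise unrestricted.*

The process need not be in equilibrium. Observed covariates that are fixed in time can be handled by stratification. We write $P^*(\mathbf v)=P(\mathbf v\mid S{=}1)$.

**Definition 2 (Recoverability).** *A quantity is recoverable if it takes the same value in any two homogeneous models for $\mathcal G$ that have the same $P^*$.*

A *c-component* is a maximal set of nodes connected by bidirected edges. Number the variables so that directed edges of lag 0 point forward. Take the c-component of $V_{i,t}$ in the subgraph on $V_{1,t},\dots,V_{i,t}$, add its parents in $\mathcal G$, and remove $V_{i,t}$. Call the resulting set the *context* $\Pi_{i,t}$. Without hidden confounders it is the parent set.

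Tian and Pearl (2002) showed that the law of $V_{i,t}$ given all its predecessors depends only on its context. By homogeneity this law is a table $K_i$ that does not depend on $t$, so

$$P^*(\mathbf v)\ \propto\ w(\mathbf a)\,P(\mathbf b)\prod_{t=1}^T\prod_{i=1}^nK_i(v_{i,t}\mid\pi_{i,t}).\tag{1}$$

The inner product is the *transition law* $P(\mathbf v_t\mid\mathbf v_{<t})$. They also showed that, for a c-component $\mathbf C$, the c-factor $Q[\mathbf C]=P_{\mathbf v\setminus\mathbf c}(\mathbf c)$ is the product of the tables of its members.

Our sufficient conditions for homogeneous models use selection only through (1). They remain valid when $S$ has hidden causes, if $\mathbf A$ is taken to be the observed members and parents of the c-component of $S$.

For disjoint sets $\mathbf X,\mathbf Y$ in waves $1,\dots,T$, our target is $P_{\mathbf x}(\mathbf y\mid\mathbf b)=P_{\mathbf x,\mathbf b}(\mathbf y)$. Averages over the baseline are treated in Cor. 2. Let $\mathbf D$ consist of $\mathbf Y$ and its ancestors after $\mathbf X$ and $\mathbf B$ are deleted from $\mathcal G$.

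We call the effect *identifiable* if it is so in the ordinary sense, from unbiased data and without homogeneity. This can be decided in polynomial time. An identifiable effect is a function of the c-factors of those c-components of $\mathcal G$ that meet $\mathbf D$. For any other effect, there are two models with finite domains that have the same positive $P(\mathbf v)$ and disagree on the effect (Tian and Pearl 2002; Shpitser and Pearl 2006; Huang and Valtorta 2008).

## Recoverability from Biased Data

We begin with the classical case of one variable, $Y_0\to Y_1\to Y_2\to S$. Fix a value $z$. By (1),

$$R(a,b):=\frac{P^*(z,a,b)}{P^*(z,z,b)}=\frac{K(a\mid z)K(b\mid a)}{K(z\mid z)K(b\mid z)},\qquad\text{so}\qquad\sum_bR(a,b)K(b\mid z)=\frac{K(a\mid z)}{K(z\mid z)}.$$

Thus $K(\cdot\mid z)$ is the normalized Perron eigenvector of the observable matrix $R$.

For instance, let $P^*(y_0,y_1,y_2)=2^{y_0y_1+y_1y_2}/13$ on $\{0,1\}^3$. This arises from $K(b\mid a)=2^{ab}g^{b-a-2}$, $P(y_0)\propto g^{y_0}$ and $w=g^{-y_2}$, where $g=(1+\sqrt5)/2$. The sample shows a transition from 0 to 1 with probability $3/5$ at the first step and $1/2$ at the second. The recovered effect is

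$$P(Y_2{=}1\mid do(Y_1{=}0))=(\sqrt5-1)/2 .$$

The data are rational and the effect is not. Hence no expression built from sums, products and ratios of the data can give it.

In general, every wave may contain parents of $S$. The following notions decide what is recoverable.

**Definition 3 (Persistent and Exposed Variables).** *Let $r_j$ be the largest $r\in\{0,\dots,T\}$ such that the last $r$ copies of $V_j$ all lie in $\mathbf A$.*

- *$V_j$ is persistent if $r_j=T$. Otherwise $V_{j,T-r_j}\notin\mathbf A$ is its spared copy.*
- *A directed template edge out of $V_j$ is usable if its lag is at most $r_j$.*
- *$V_j$ and its copies are exposed if a directed path of usable edges, possibly of length zero, leads from $V_j$ to a persistent variable.*

For a variable that is not persistent, an edge is usable exactly when it takes the spared copy to a child within the study. One search of the template finds the exposed variables.

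**Theorem 1.** *Let $\mathbf E$ be the set of exposed variables, let $\mathbf N$ be the set of the others, and let $1\le t\le T$.*

*(i) The conditional law $P(\mathbf n_t\mid\mathbf e_t,\mathbf v_{<t})$ is recoverable.*

*(ii) If $V_i$ is exposed, then $P(v_{i,t}\mid\mathbf v_{<t})$ is not recoverable.*

*In particular, the transition law is recoverable if and only if no variable is persistent.*

The last condition does not involve the edges of the template. An analyst who knows only the maximal lag can use the complete template, recover the transition law, and study its structure afterwards.

**Theorem 2.** *(i) If $P_{\mathbf x}(\mathbf y\mid\mathbf b)$ is recoverable, then it is identifiable, and no member of $\mathbf D$ is exposed or joined to an exposed node by a bidirected edge.*

*(ii) If it is identifiable, and no member of $\mathbf D$ is exposed or joined to an exposed node by a bidirected path, then it is recoverable.*

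The two conditions coincide, and give a complete polynomial-time test, in each of these cases: there is no persistent variable; there is no hidden confounder; every c-component is a bidirected clique.[^1]

To illustrate, take $X_t\to M_t\to Y_t$, $X_t\leftrightarrow Y_t$ and $Y_{t-1}\to X_t$, with $T=3$. Let $S$ depend on every measurement except $Y_1$, $M_2$ and $X_3$. Every node is an ancestor of $S$, and every wave contains at least two of its parents. Yet no variable is persistent, so the front-door effect of $X_1$ on $Y_1$ given the baseline is recoverable.

For a second example, take $X_t\to Y_t\leftarrow Z_t$ and $Z_{t-1}\to W_t$, with $T\ge2$ and $\mathbf A=\{W_1,\dots,W_T\}$. Only $W$ is exposed, so the effect of $X_1$ on $Y_1$ is recoverable despite the open path $Y_1\leftarrow Z_1\to W_2\to S$. Adding the single edge $Z_T\to S$ exposes $Z$, and the effect is lost.

[^1]: For $T=1$, the remaining cases belong to the static problem. We do not rely on the completeness of the algorithm RC asserted by Correa, Tian, and Bareinboim (2019, Thm. 2). As printed, RC fails on the diagram $W\to X\to Y$, $Y\leftrightarrow W\leftrightarrow Z'\to S$, $X\leftrightarrow Z\to S$. There, however, $P_x(y)=\sum_wP^*(y\mid x,w,z,z')P^*(w\mid z,z')$.

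## Recovering the Mechanisms Systematically

Edges of lag 0 are always usable, so we may number the exposed variables first. For real tables $\theta=(\theta_i)_{i\in\mathbf N}$ of the same shapes as the $K_i$, put

$$\Theta(\mathbf v)=\sum_{t=1}^T\sum_{i\in\mathbf N}\theta_i(v_{i,t},\pi_{i,t}).$$

For $j\in\mathbf N$ and trajectories $\mathbf v,\mathbf v'$ that differ only at $V_{j,T-r_j}$, define

$$\Delta_j\theta(\mathbf v,\mathbf v')=\Theta(\mathbf v')-\Theta(\mathbf v),\qquad\lambda_j(\mathbf v,\mathbf v')=\log\frac{P^*(\mathbf v')}{P^*(\mathbf v)}.$$

**Lemma 1.** *If $\mathbf N$ is the set of unexposed variables, then $\lambda_j=\Delta_j\log K$ for every $j\in\mathbf N$.*

*Proof.* The spared copy of $V_j$ occurs in neither $w(\mathbf a)$ nor $P(\mathbf b)$. Suppose it occurred in the table of an exposed variable at a wave $t\le T$. Since exposed variables come first, it would be a parent of an exposed node of wave $t$. The lag of that edge is $t-(T-r_j)\le r_j$, so $V_j$ would be exposed. Hence all factors of (1) other than the tables of $\mathbf N$ cancel in $\lambda_j$. □

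Call the nodes that share a table with a copy its *neighbors*. By Lemma 1, $\lambda_j$ is the log odds of the spared copy given its neighbors in the biased sample. These odds are linear constraints on the log tables. The requirement that rows sum to one is nonlinear, and we relax it to an inequality. Algorithm 1 then singles out the true tables by a linear objective. Here $\operatorname{avg}(\theta_i)$ is the unweighted mean of the entries of $\theta_i$.

**Algorithm 1** Recovery of the unexposed tables

*Input:* the template, the set $\mathbf A$, a biased sample, and a tolerance $\eta\ge0$.

1. Compute the numbers $r_j$ and the set $\mathbf N$ of unexposed variables.
2. For each $j\in\mathbf N$, compute the empirical log odds $\hat\lambda_j$ of the spared copy given its neighbors.
3. Solve the convex program
$$\max_\theta\ \sum_{i\in\mathbf N}\operatorname{avg}(\theta_i)\quad\text{subject to}\quad\|\Delta_j\theta-\hat\lambda_j\|_\infty\le\eta\ \ \forall j,\qquad\sum_xe^{\theta_i(x,u)}\le1\ \ \forall i,u.\tag{2}$$
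4. Return $\hat K_i=e^{\theta_i}$ for $i\in\mathbf N$.

For the one-variable chain above, with $\eta=0$, program (2) is the Collatz–Wielandt formula for the Perron root. In general it avoids the joint state space, whose size is exponential in $n$. If domains and neighborhoods have bounded size, it has $O(n)$ unknowns and constraints.

Let $k$ be the largest size of a context, and let $\gamma$ be the smallest entry of the tables $K_1,\dots,K_n$.

**Theorem 3.** *Let $\mathbf N$ be any set of variables, and let $r_j\in\{0,\dots,T-1\}$ be any integers for $j\in\mathbf N$. Suppose that $\|\hat\lambda_j-\Delta_j\log K\|_\infty\le\eta$ for all $j\in\mathbf N$. Then (2) has a maximizer, and every maximizer satisfies*

$$\sum_{i\in\mathbf N}\sum_{u,x}\Big(\sqrt{\hat K_i(x\mid u)}-\sqrt{K_i(x\mid u)}\Big)^2\le2n\eta\,\gamma^{-k}.\tag{3}$$

*In particular, for $\eta=0$ the unique maximizer is $\log K$.*

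We outline the idea (see Appendix C for the proof). Run the true mechanisms far beyond the end of the study, and overwrite each measurement of $V_j$ with uniform noise once it is $r_j$ waves old. Track the log likelihood ratio of the candidate tables to the true ones. The odds constraints say that overwriting barely changes it, whereas generating a wave lowers it in expectation unless the candidate is correct. In the end the trajectory is almost pure noise, and on pure noise the expected log ratio per wave is the difference of the objectives. The comparison of growth rates is in the spirit of the variational treatment of probabilistic cellular automata (Goldstein et al. 1989). The overwriting is what lets the spared copies lie in different waves and near the end of the study.

**Corollary 1.** *Suppose that each spared copy used in step 2, together with its neighbors, has at most $C$ joint values, each of probability at least $\beta$ under $P^*$. Let $0<\varepsilon\le1$ and $\eta=\varepsilon^2\gamma^k/(2n)$. Given at least*

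$$192\,n^2\varepsilon^{-4}\gamma^{-2k}\beta^{-1}\log(2nC/\delta)$$

*independent selected trajectories, the left side of (3) is at most $\varepsilon^2$ with probability at least $1-\delta$.*

*Proof.* The sample size is at least $48\beta^{-1}\eta^{-2}\log(2nC/\delta)$. By the Chernoff bound, with probability at least $1-\delta$ all of the at most $nC$ frequencies have relative error at most $\eta/4$. Each log odds then has error at most $\log\frac{1+\eta/4}{1-\eta/4}\le\eta$. Apply Lemma 1 and Thm. 3. □

Thm. 3 also covers approximate homogeneity. If the log tables of every wave are within $\rho$ of $\log K$, then $\lambda_j$ moves by at most $2\rho$ times the number of tables containing the spared copy.

## Recoverability with External Data

Homogeneity leaves two tasks for external data: the baseline and the persistent variables. Here the two models in Def. 2 must also agree on the external information.

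**Corollary 2.** *(i) Let $\mathbf Z\subseteq\mathbf B$. The joint law $P(\mathbf v)$ is recoverable from $P^*$ and $P(\mathbf z)$ if and only if no variable is persistent and $\mathbf A\cap\mathbf B\subseteq\mathbf Z$.*

*(ii) Suppose that the tables of a set $\mathbf W$ of variables are known. The transition law is recoverable if and only if $\mathbf W$ contains every persistent variable.*

*Proof.* (i) Divide (1) by the recovered transition laws and fix waves $1,\dots,T$. What remains is $P(\mathbf b)$ times a function of $\mathbf z$. This determines $P(\mathbf b\mid\mathbf z)$, and hence $P(\mathbf b)$.

(ii) Let $\mathbf N$ be the complement of $\mathbf W$. Subtracting the contribution of the known tables from $\lambda_j$ gives $\Delta_j\log K$, so Thm. 3 applies.

For both converses, let all nodes be independent uniform signs. Let $w$ be proportional to the product of $1+x/2$ over the copies $1,\dots,T$ of a persistent variable, chosen outside $\mathbf W$ in (ii). In (i) we may instead use a single node of $(\mathbf A\cap\mathbf B)\setminus\mathbf Z$. The resulting $P^*$ is also a homogeneous population observed with constant $w$. The two populations agree on the external information and differ on the target. □

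Under the conditions in (i), every identifiable unconditional effect is recoverable. By (ii), unbiased data on one copy of each persistent variable and its context suffice for the transition law, however long the study is.

## Recoverability under Weaker Assumptions

The set $\mathbf A$ is often the least credible part of a selection diagram. With repeated mechanisms, a bound on its size is enough.

**Theorem 4.** *Suppose that $\mathbf A$ is unknown, except that it contains at most $s$ of the copies $1,\dots,T$ of each variable. Then $P^*$ determines the transition law, for all such homogeneous models, if and only if $2s<T$.*

*Proof.* Two models with parent sets $\mathbf A$ and $\mathbf A'$ are both models for the parent set $\mathbf A\cup\mathbf A'$. If $2s<T$, this set makes no variable persistent, and Thm. 1 applies.

If $2s\ge T$, partition $\{1,\dots,T\}$ into sets $I$ and $J$ of size at most $s$, and let $h(x)=1+x/2$. In the first model all nodes are independent uniform signs, and $w\propto\prod_{t\in I}h(v_{1,t})$. In the second, each $V_{1,t}$ with $t\ge1$ has law $h/2$ instead, and $w\propto\prod_{t\in J}1/h(v_{1,t})$. The two models have the same $P^*$. □

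If $T\ge2s+p+1$, no search over $\mathbf A$ is needed. For each variable, compute the log odds of its copies $1,\dots,T-p$ given their neighbors. Up to translation, a strict majority of them equal $\Delta_j\log K$, taken with $r_j=p$ and with $\mathbf N$ the set of all variables. Their entrywise median can therefore serve as $\hat\lambda_j$ in (2).

We next allow confounding across waves. A *lasting confounder* is a hidden variable, with a finite domain of any size, that may affect the baseline and all mechanisms but is not a parent of $S$. The population is then a finite mixture of homogeneous populations. Effects are generally unidentifiable in this class even without selection, so we ask whether the unbiased law can be restored.

**Theorem 5.** *Let $p=1$ and $T\ge2$, and let every variable have an edge of lag 1 to itself. With a lasting confounder, $P(\mathbf v)$ is recoverable if and only if $\mathbf A$ lies within waves $1,\dots,T-1$ and omits at least one copy of each variable in those waves.*

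One omitted copy of each variable is thus still enough among the interior waves, but selection on the last wave can no longer be undone.

## Recoverability with Other Patterns of Sharing

Mechanisms also repeat across the members of a family or the cells of a lineage. In this section, $\mathcal G$ is a directed acyclic graph on $\mathbf V$ without hidden confounders, $S$ has parents $\mathbf A\subseteq\mathbf V$, and $\mathbf V$ is partitioned into *classes*. Each node has an ordered list of parents. The nodes of class $c$ have equally many parents and share a positive table $K_c$. All nodes take values in one finite set $\Omega$ of unspecified size, and $w>0$ as before.

A class is *persistent* if it lies within $\mathbf A$. Writing $c(V)$ for the class of $V$, consider the following linear condition on real tables $\varphi_c$:

$$\sum_{V\in\mathbf V}\varphi_{c(V)}(v,pa_V)\ \text{ depends only on }\mathbf a.\tag{4}$$

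**Algorithm 2** The recoverable classes

1. Let $\Omega$ consist of two symbols $c^+,c^-$ for each class $c$. Set $R=\emptyset$.
2. Form a linear system in tables $\varphi_c$ subject to (4). For each non-persistent class, require $\varphi_c(x,u)=h_c(x)-g_c(u)$ and
$$h_c(c^-)+s_c\le g_c(u)\le h_c(c^+)-s_c\quad\forall u,\qquad s_c\ge0 .$$
For $c\in R$, also require $h_c=g_c=0$.
3. If some non-persistent class $c\notin R$ admits no solution with $s_c\ge1$, add it to $R$ and go to step 2. Otherwise return $R$.

**Theorem 6.** *Suppose that no three nodes of $\mathbf V$ are pairwise adjacent. Then Algorithm 2 returns exactly the classes whose tables are recoverable. It runs in polynomial time when the nodes of $\mathbf V$ have bounded in-degree. The effect $P_{\mathbf x}(\mathbf y)$ is recoverable if and only if every node of $\mathbf D=An(\mathbf Y)_{\mathcal G_{\mathbf V\setminus\mathbf X}}$ belongs to a returned class.*

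**Corollary 3.** *Let $\mathcal G$ be a tree directed away from its root, with one table $K$ shared by all other nodes. Then $K$ is unrecoverable if and only if there is a number $b\ge2$ such that every non-root node outside $\mathbf A$ has exactly $b$ children.*

Selection on the end of a chain can be undone after two steps. Selection on the leaves of a complete binary tree cannot be undone at any depth. The obstruction is the existence of several Markov chains with the same local conditional laws on a tree, a phase transition described by Spitzer (1975).

## Conclusions

We determined when repetition of mechanisms over time can replace unbiased data. The transition law is recoverable exactly when each variable fails, at some wave, to be a direct cause of selection (Thm. 1), and a convex program then recovers it (Thm. 3). The result extends to unknown causes of selection (Thm. 4). It has exact counterparts for lasting confounders and for triangle-free patterns of sharing (Thms. 5 and 6).

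These results assume finite domains, positivity and finite memory. Homogeneity is a substantive assumption, although it is partly testable: two copies of a variable outside $\mathbf A$ in waves $1,\dots,T-p$ must have the same log odds. We have not settled the cases between the two parts of Thm. 2, or general patterns of sharing with triangles.

## Appendix A. Proof of Theorem 1

We use Thm. 3, whose proof in Appendix C depends on no other result of this paper.

(i) Number the exposed variables first. By Lemma 1, two models with the same $P^*$ give the same program (2) with $\eta=0$. By Thm. 3 they have the same tables $K_i$ for $i\in\mathbf N$. The product of these tables is $P(\mathbf n_t\mid\mathbf e_t,\mathbf v_{<t})$.

(ii) Take a shortest usable path $V_{i_0}\to\dots\to V_{i_q}$ from $V_{i_0}=V_i$ to a persistent variable. Its variables are distinct. Let $\ell_1,\dots,\ell_q$ be its lags. All nodes will take values $\pm1$, and we write $x_{j,t}$ for the value of $V_{i_j,t}$. A *noisy copy* of a sign $u$ is a sign with law $\kappa(x\mid u)=(1+xu/2)/2$.

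In model $M$, for $j\ge1$ and $t\ge1$, let $x_{j,t}$ be a noisy copy of $x_{j-1,t-\ell_j}$. All other nodes are independent and uniform. Put $h_j(x)=1+2^{j-q-1}x$, so that

$$\sum_x\kappa(x\mid u)h_j(x)=h_{j-1}(u).$$

Model $M'$ differs in three ways:

- $V_{i_0}$ has law $h_0(x)/2$ at each wave $t\ge1$.
- For $j\ge1$, $V_{i_j}$ has the table $\kappa(x\mid u)h_j(x)/h_{j-1}(u)$.
- The baseline law is proportional to $\prod_{j<q}\prod_{t=1-\ell_{j+1}}^{0}h_j(x_{j,t})$.

Both models are positive and homogeneous. For $j<q$, the transition laws contribute $h_j(x_{j,t})$ to the numerator of $P'/P$ for $1\le t\le T$, and to its denominator for $1-\ell_{j+1}\le t\le T-\ell_{j+1}$. Including the baseline gives

$$\frac{P'(\mathbf v)}{P(\mathbf v)}\ \propto\ \prod_{t=1}^Th_q(x_{q,t})\ \prod_{j<q}\ \prod_{t=T-\ell_{j+1}+1}^{T}h_j(x_{j,t}).\tag{5}$$

Every node in (5) lies in $\mathbf A$, since $V_{i_q}$ is persistent and $\ell_{j+1}\le r_{i_j}$. Let $w$ be proportional to (5) in $M$ and constant in $M'$. Both models then have $P^*=P'$. The mean of $V_{i,t}$ given the earlier waves is $0$ in $M$ and $2^{-q-1}$ in $M'$.

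Finally, $\mathbf E$ is empty exactly when no variable is persistent, which gives the last assertion. □

## Appendix B. Proof of Theorem 2

(ii) Each c-component that meets $\mathbf D$ consists of unexposed nodes. Its c-factor is a product of tables recovered in Appendix A. An identifiable effect is a function of these c-factors.

(i) Suppose first that some $W\in\mathbf D$ is an exposed node $V_{i,t}$, or is joined to one by a bidirected edge. Start from the models $M,M'$ of Appendix A. In both, the sign of $V_{i,t}$ equals an exogenous variable. If $W=V_{i,t}$, call this sign the first *relay*. Otherwise, share that exogenous variable along the bidirected edge, and give the variable of $W$ an extra coordinate that is a noisy copy of it. This coordinate is then the first relay.

Choose a directed path within $\mathbf D$ from $W$ to $\mathbf Y$. For each edge in turn, give the template variable at its head a new relay coordinate. At every wave $t\ge1$, this coordinate is a noisy copy of the preceding relay, read along the same template edge. In the baseline all new coordinates are independent and uniform.

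The enlarged models are positive and homogeneous. The new coordinates have the same conditional law in both, so (5) still holds and the models have the same $P^*$. No node of the path is in $\mathbf X$. Under $do(\mathbf x)$ and given $\mathbf b$, the mean of the last relay is therefore a nonzero multiple of the mean of the exogenous sign. It is zero in $M$ and nonzero in $M'$. The last relay is a coordinate of $\mathbf Y$, so the effect is not recoverable.

Suppose next that the effect is not identifiable. Take two positive models on $\mathcal G$, not necessarily homogeneous, that agree on $P(\mathbf v)$ and disagree on the effect. We turn each into a homogeneous model.

Let every variable be a tuple with components indexed by $s=1-p,\dots,T$. At each wave $t\ge1$ and for each $s\ge1$, generate the components with index $s$ from the original equations of wave $s$, using a fresh copy of its exogenous vector. A parent at lag $\ell$ is read from its component $s-\ell$. The baseline and the components with $s\le0$ are independent and uniform, and $w$ is constant.

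The new transition law is a product of the original conditional laws of the waves and of uniform laws. It is therefore positive and the same in both models. Under an intervention, the diagonal entries (component $t$ at wave $t$) follow the original model under the corresponding intervention. The two homogeneous models thus have the same $P^*$ and different effects. □

## Appendix C. Proof of Theorem 3

The point $\log K$ is feasible. Every feasible table has nonpositive entries, so the feasible points whose objective is at least that of $\log K$ form a compact set. A maximizer $\theta$ therefore exists. Put $\varphi=\theta-\log K$, and let $H$ be the left side of (3). Then

$$\|\Delta_j\varphi\|_\infty\le2\eta\quad(j\in\mathbf N),\qquad\sum_{i\in\mathbf N}\operatorname{avg}(\varphi_i)\ge0.\tag{6}$$

**Step 1: one row.** Fix $i$ and $u$, and omit them from the notation. Since $\log y\le2(\sqrt y-1)$ and $\sum_x\hat K(x)\le1$,

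$$\sum_xK(x)\varphi(x)\le2\sum_x\sqrt{K(x)\hat K(x)}-2\le-\sum_x\Big(\sqrt{\hat K(x)}-\sqrt{K(x)}\Big)^2.\tag{7}$$

**Step 2: other horizons.** For any $m\ge0$ and any array $y$ of values on waves $1-p,\dots,m$, let

$$\Phi_m(y)=\sum_{t=1}^m\sum_{i\in\mathbf N}\varphi_i(y_{i,t},y_{\Pi_{i,t}}).$$

Let $j\in\mathbf N$ and $m-r_j\ge1$. Changing the entry $(j,m-r_j)$ affects only terms of waves $m-r_j,\dots,m$. Translation by $T-m$ carries these to the terms of waves $T-r_j,\dots,T$, which are those that enter $\Delta_j\varphi$. By (6), the change alters $\Phi_m$ by at most $2\eta$.

**Step 3: generating and overwriting.** Let $z=(z_{i,t})_{t\ge1-p}$ have independent uniform entries. Start with $y=z$ on the baseline. Round $m=1,2,\dots$ has two parts.

- (a) Append wave $m$, going through the variables in order. For $i\notin\mathbf N$, set $y_{i,m}=z_{i,m}$. For $i\in\mathbf N$, draw $y_{i,m}$ from $K_i$ given the current values of its context. Let $\xi_m=\sum_{i\in\mathbf N}\varphi_i(y_{i,m},y_{\Pi_{i,m}})$, evaluated at this moment.
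- (b) For each $j\in\mathbf N$ with $m-r_j\ge1$, overwrite the entry $(j,m-r_j)$ with $z_{j,m-r_j}$.

Part (a) turns $\Phi_{m-1}(y)$ into $\Phi_m(y)$ by adding $\xi_m$. Part (b) alters $\Phi_m(y)$ by at most $2n\eta$, by Step 2. After $L$ rounds, $y$ agrees with $z$ outside the last $T$ waves. Hence $|\Phi_L(y)-\Phi_L(z)|\le C_0$ for a constant $C_0$ that does not depend on $L$. It follows that

$$\Phi_L(z)\le\sum_{m=1}^L\xi_m+2nL\eta+C_0.\tag{8}$$

**Step 4: expectations.** Each entry of $z$ is used at most once, so we may draw it at the moment of use. The process is then a sequence of draws in a fixed order. Given all earlier draws, each draw takes any specified value with probability at least $\gamma$. This also holds for the uniform draws, since $\gamma$ is at most the reciprocal of every domain size.

When $y_{i,m}$ is drawn, its context holds the results of at most $k$ distinct earlier draws, whose positions in the sequence are not random. Every value $u$ of the context therefore has probability at least $\gamma^k$. The right side of (7) is nonpositive, so

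$$\mathbb E\,\xi_m\le-\gamma^kH\qquad\text{for every }m.$$

On the other hand, $\mathbb E\,\Phi_L(z)=L\sum_{i\in\mathbf N}\operatorname{avg}(\varphi_i)\ge0$ by (6). Taking expectations in (8) gives

$$0\le-L\gamma^kH+2nL\eta+C_0.$$

Dividing by $L$ and letting $L\to\infty$ proves (3). □

## Appendix D. Proof of Theorem 5

Under a mixture of homogeneous chains, the probability of a trajectory depends only on its initial state and its transition counts (Diaconis and Freedman 1980).

*(If.)* Let $P$ and $P'$ give the same $P^*$. Then $f=P'/P$ depends only on $\mathbf a$, so we may write $f=f(\mathbf v_1,\dots,\mathbf v_{T-1})$. Consider the two trajectories

$$(\mathbf v_1;\ \mathbf v_1,\mathbf v_2,\dots,\mathbf v_{T-1};\ \mathbf v_1)\qquad\text{and}\qquad(\mathbf v_1;\ \mathbf v_2,\dots,\mathbf v_{T-1},\mathbf v_1;\ \mathbf v_1).$$

They have the same initial state and the same transition counts. Hence $f$ is invariant under cyclic rotation of its $T-1$ arguments. Since $f$ ignores one copy of each variable, it ignores every copy. Thus $f$ is constant and $P=P'$.

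*(Only if.)* Choose a variable that violates the condition. Let it take values $x_t\in\{0,1\}$ and depend only on its previous value, the lasting confounder and its own noise. Let all other variables be independent and uniform. At least one of the functions $x_0$, $x_T$ and $x_1+\dots+x_{T-1}$ depends only on $\mathbf a$. Call it $f$.

Let $\sigma=(x_0,(n_{ab}))$ record the initial state and the transition counts. The function $f$ depends only on $\sigma$, because

$$x_T=x_0+n_{01}-n_{10},\qquad x_0+\dots+x_{T-1}=n_{10}+n_{11}.$$

By Lemma 2 below, there are laws $P_1,\dots,P_d$ of positive homogeneous chains that form a basis of the functions of $\sigma$. Let $P$ be their average. For small $\epsilon>0$, the function $(1+\epsilon f)P$ has positive coefficients in this basis. Its normalization $P'$ is therefore another finite mixture, and $P'\ne P$. The population $P$ with $w\propto1+\epsilon f$ and the population $P'$ with constant $w$ have the same $P^*$. □

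**Lemma 2.** *The laws of positive homogeneous two-state chains span the space of functions of $\sigma$.*

*Proof.* Suppose that coefficients $c_\sigma$, indexed by the attainable values of $\sigma$, satisfy

$$\sum_\sigma c_\sigma P(x_0)\prod_{a,b}K(b\mid a)^{n_{ab}}=0$$

for all such chains. Varying $P(x_0)$ separates the two initial states. By symmetry it suffices to treat $x_0=0$.

Let $M$ be any positive $2\times2$ matrix, with Perron root $\mu$ and right eigenvector $h$. Substitute $K(b\mid a)=M_{ab}h_b/(\mu h_a)$. The factors $h$ telescope along each trajectory, leaving

$$F_0(M)+F_1(M)\,h_1/h_0=0,$$

where $F_e(M)$ is the sum of $c_\sigma\prod M_{ab}^{n_{ab}}$ over the $\sigma$ with $x_0=0$ and $x_T=e$. The ratio $h_1/h_0=(\mu-M_{00})/M_{01}$ is not a rational function of $M$, since the discriminant $(M_{00}-M_{11})^2+4M_{01}M_{10}$ is not a square. Hence $F_1=0$, and then $F_0=0$. Their monomials are distinct, so all the coefficients vanish. □

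## Appendix E. Proof of Theorem 6 and Corollary 3

Call a family $\varphi$ of tables over a finite set $\Omega$ a *witness* if it satisfies (4) and every row $\varphi_c(\cdot,u)$ is zero or has entries of both signs.

**Lemma 3.** *The table $K_c$ is unrecoverable if and only if some witness has $\varphi_c\ne0$.*

*Proof.* If two models have the same $P^*$, then $P'/P\propto w/w'$, so $\varphi=\log(K'/K)$ satisfies (4). The sign condition holds because the rows of $K$ and $K'$ sum to one.

Conversely, given a witness, the intermediate value theorem provides for each row a positive probability vector with $\sum_xK_c(x\mid u)e^{\varphi_c(x,u)}=1$. Put $K'=Ke^\varphi$. By (4), $P'/P$ depends only on $\mathbf a$. Take $w\propto P'/P$ and $w'$ constant. □

*Proof of Theorem 6.* Let $\varphi$ be a witness and let $c$ be a non-persistent class. Choose $V\notin\mathbf A$ in class $c$, and let $W$ be any parent of $V$. As there is no triangle, the term of $V$ is the only term of (4) that contains both $V$ and $W$. The sum does not depend on $v$, so the mixed difference of this term in the two coordinates vanishes. This holds for every parent, and hence

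$$\varphi_c(x,u)=h_c(x)-g_c(u).$$

If $\varphi_c=0$, take $h_c=g_c=0$. Otherwise $h_c$ is not constant, because a constant row must be zero. Then no row is zero, and

$$\min h_c<g_c(u)<\max h_c\qquad\text{for all }u.\tag{9}$$

*Returned classes are recoverable.* We show by induction that every witness vanishes on $R$. Given a witness, map $c^+$ and $c^-$ to a maximizer and a minimizer of $h_c$, choosing arbitrary values for persistent classes. Pull all tables back along this map. This preserves (4). By (9) and the induction hypothesis, we obtain a solution of the current system with $s_c>0$ for every non-persistent class with $\varphi_c\ne0$. Scaling makes these $s_c$ at least 1. A class added in step 3 must therefore have $\varphi_c=0$. Lemma 3 now applies.

*The other classes are not.* The solutions of the final system form a convex cone. Adding solutions gives one with $s_c\ge1$ for every non-persistent $c\notin R$, so all rows of these classes have both signs. To each persistent $\varphi_c$, add a large multiple of $1[x{=}c^+]-1[x{=}c^-]$. This preserves (4) and gives its rows both signs. The result is a witness that is nonzero on every class outside $R$.

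*Running time.* Fix a reference value in $\Omega$, and expand each term of (4) in products of indicators of the other values. Such products are linearly independent. Condition (4) says that the total coefficient of each product involving a node outside $\mathbf A$ is zero. With in-degree at most $k$, this gives at most $|\mathbf V|\,|\Omega|^{k+1}$ equations, where $|\Omega|\le2|\mathbf V|$. The algorithm solves $O(|\mathbf V|^2)$ linear programs of polynomial size.

*Effects.* The law $P_{\mathbf x}(\mathbf d)$ is the product of the tables of $\mathbf D$, which proves sufficiency. Conversely, suppose that two models with the same $P^*$ differ in one of these tables. By positivity, they differ in $P_{\mathbf x}(\mathbf d)$ for some $\mathbf x$.

For each node of $\mathbf D$, fix a directed path within $\mathbf D$ to $\mathbf Y$, and add relay coordinates along it as in Appendix B. Each relay reads the preceding one through a fixed invertible positive stochastic matrix on $\Omega$, the first relay being the node's original value. The rule for a relay is imposed on the whole class of the node that carries it, and that coordinate is uniform in the other classes. The enlarged models respect the sharing and have the same $P^*$. Under $do(\mathbf x)$, the joint law of the last relays is an invertible linear image of $P_{\mathbf x}(\mathbf d)$. The two models therefore differ in $P_{\mathbf x}(\mathbf y)$. □

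*Proof of Corollary 3.* Suppose that a number $b$ as in the statement exists. Let $\Omega=\{\pm1\}$ and $\varphi(x,u)=bx-u$. Give the root the table $b_0x$, where $b_0$ is its number of children. The coefficient of every node outside $\mathbf A$ in (4) is zero, and $b\ge2$ gives every row of $\varphi$ both signs. By Lemma 3, $K$ is unrecoverable.

Conversely, let a witness be nonzero on the shared class. If all non-root nodes lie in $\mathbf A$, any $b\ge2$ will do. Otherwise $\varphi=h-g$ and (9) holds. At a non-root node outside $\mathbf A$ with $b$ children, (4) says that $h-bg$ is constant. Hence

$$\max h-\min h=b\,(\max g-\min g).$$

The left side is positive, so this equation determines $b$, and (9) gives $b>1$. □
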